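\documentclass[leqno,12pt]{article}
\usepackage{latexsym,amsmath,amssymb,cite}
\usepackage[margin=1.3in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\U}{{\bf U}}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{Active sets of monotone operators:\\ constant rank without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

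\begin{abstract}
Algorithms for variational inclusions often settle, after finitely many steps, into an ``active set''. Lewis and Liang explained this behavior for mappings more general than subdifferentials, assuming a smooth graph and a constant-rank projection. We determine all the active sets that a maximal monotone operator can have, with no assumption of smoothness, nondegeneracy or semi-algebraicity. They are exactly the active sets of convex functions, and a single midpoint inequality characterizes them. For saddlepoint operators, however the variables are coupled, the active sets are exactly the products of such sets. We also prove a constant rank theorem whose hypothesis involves no derivatives: if the values of the operator have locally constant dimension along its graph, then an active set exists, and it is a smooth difference-of-convex manifold. An example shows that the reduction to convex functions can fail when no active set exists.
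\end{abstract}
\medskip

\noindent{\bf Key words:} active set identification, partial smoothness, monotone operator, saddlepoint, difference of convex functions, optimal transport
\medskip

\noindent{\bf AMS Subject Classification:} 47H05, 49J53, 90C31, 26B25

\section{Introduction}
Consider an iterative method for the inclusion $\bar v \in \Phi(u)$, where $\Phi$ is a set-valued mapping on a Euclidean space $\U$. Proximal and splitting methods typically produce points $u_k$ that converge to a solution $\bar u$, with residuals tending to zero. Often this alone traps the iterates in a thin set, such as the vectors with a given support or the matrices with a given rank. We call a set $M \subset \U$ {\em active} if every sequence $u_k \to \bar u$ satisfies
\begin{equation} \label{active}
\dist\big(\bar v,\Phi(u_k)\big) \to 0
\quad \Leftrightarrow \quad
u_k \in M \mbox{ for all large } k.
\end{equation}
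The forward implication says that $M$ is {\em identifiable}, and the reverse implication says that no locally smaller set is. Active sets are thus the ``locally minimal identifiable sets'' of Drusvyatskiy and Lewis \cite{ident}. For instance, the subdifferential of the function $\max\{x^2,|y|\}$ has the active set $\{(x,y) : |y| \le x^2\}$ at the minimizer.

The theory began with subdifferentials \cite{Wright,Lewis-active}. Lewis and Liang \cite{LL} recast it in terms of the mapping alone. They call $\Phi$ {\em partly smooth} when its graph is a smooth manifold on which the projection $(u,v) \mapsto u$ has constant rank, and they show that an active manifold then exists. Their main example beyond subdifferentials is the monotone operator behind primal-dual splitting \cite{CP}, whose active manifold is a product. This raises three questions. Can monotone operators identify sets that convex functions cannot? Can a saddlepoint problem identify a set that couples the two variables? Since the graph of a maximal monotone operator is always a Lipschitz manifold, is smoothness of the graph needed at all?

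The answer to each is no. Our main result, Theorem \ref{main}, shows that a set $M$ is active at $\bar u$ for some maximal monotone operator if and only if it is active for some convex function. Both properties are equivalent to local closedness together with the inequality
\begin{equation} \label{midpoint}
\dist\Big(\frac{x+y}{2},M\Big) ~\le~ \frac{h(x)+h(y)}{2} - h\Big(\frac{x+y}{2}\Big)
\qquad (x,y \in M \mbox{ near } \bar u)
\end{equation}
for some convex function $h$ that is differentiable at $\bar u$. Theorem \ref{rank} shows that local constancy of the dimension of $\Phi(u)$ along the graph produces an active manifold, with a degree of second-order regularity that is in no way assumed. Theorem \ref{product} shows that the active sets of convex-concave functions are precisely the products of sets satisfying (\ref{midpoint}).

Some hypothesis like monotonicity is indispensable, since every closed set is active for the limiting subdifferential of its own distance function. What monotonicity gives directly is a bound on the bending of $M$ by the increments of a monotone map. If that map is Lipschitz, then $M$ is prox-regular \cite{Federer,PRT} and a quadratic $h$ serves. In general the map is neither continuous nor a gradient, so there is nothing to integrate. We obtain $h$ instead from a fixed-point problem of Monge--Amp\`ere type.

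The closest earlier work on identification is \cite{ident,LL}, along with the study of partly smooth operators by Qin and Liang \cite{QL}, which starts from a given smooth manifold. Other developments include Newton methods \cite{LW}, identification in metric spaces \cite{LT} and for degenerate primal-dual problems \cite{Diaz}, and problems with no identifiable manifold \cite{WMF}. We know of no previous classification of active sets, even for convex functions. A related literature concerns the points at which an operator is multivalued. For convex subdifferentials these lie on countably many difference-of-convex surfaces \cite{Z79,Alberti}, while the coverings for monotone operators in \cite{Z78,Vesely,AA} are by surfaces of weaker regularity. Countable coverings, of whatever regularity, say little about the shape of an active set around a given point, and nothing when that set has interior.

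The outcome is that passing from convex minimization to monotone inclusions enlarges the supply of problems and algorithms, but adds no new active sets. Active sets need not exist, however, and Section \ref{example} shows that in their absence monotone operators do exhibit new behavior.

\section{Monotone operators}
Throughout, $\U$ has dimension $n \ge 1$, and $B_r$ is the closed ball of radius $r$ centered at the origin. The distance function of a set $M$ is $d_M$. Two sets agree {\em around} a point if they have the same intersection with some neighborhood of it. We use the following standard facts about a maximal monotone operator $\Phi \colon \U \tto \U$. The first three are in \cite[Chapter 12]{VA}, and the last is in \cite{AA}.
\begin{enumerate}
\item[(M1)]
The graph of $\Phi$ is closed and its values are convex. For each $\lambda>0$, every point of $\U$ equals $u+\lambda v$ for exactly one pair $(u,v) \in \gph\Phi$. The resolvent $(I+\Phi)^{-1}$ is monotone and continuous.
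\item[(M2)]
The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.
\item[(M3)]
If $\Phi$ has bounded range or dense domain, then its domain is $\U$. In that case it is single-valued almost everywhere, and continuous wherever it is single-valued.
\item[(M4)]
The set $\{u : \dim\Phi(u) \ge k\}$ has Hausdorff dimension at most $n-k$.
\end{enumerate}

\begin{defn}
{\rm
A set $M \subset \U$ is {\em active} for a mapping $\Phi \colon \U \tto \U$ at a point $\bar u$ for a value $\bar v \in \Phi(\bar u)$ when the equivalence (\ref{active}) holds for every sequence $u_k \to \bar u$.
}
\end{defn}

An active set contains $\bar u$ and is unique around $\bar u$. In proofs we translate so that $\bar u = \bar v = 0$, and denote the residual by
\[
s(u) = \dist\big(0,\Phi(u)\big).
\]
Property (\ref{active}) then says that $s(u) \to 0$ as $u \to 0$ in $M$, and that near the origin $s$ is bounded away from zero outside $M$. After multiplying $\Phi$ by a positive constant, we may therefore suppose that for every $\epsilon \in (0,1)$ there is a radius $r>0$ such that
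\begin{equation} \label{gap}
s < \epsilon \mbox{ on } M \cap B_r \qquad \mbox{and} \qquad s > 3 \mbox{ on } B_r \setminus M.
\end{equation}
If $\Phi$ has closed graph, then $s$ is lower semicontinuous, so $M \cap B_r$ is closed.

Our first tool says that maximality forces an operator to contain the normals to any identifiable set. For subdifferentials, related inclusions appear in \cite{ident}. We need a version that allows a nonsmooth convex term.

\begin{lem}[Normal directions] \label{valley}
Consider a maximal monotone operator $T$, a point $m$ in a set $M \subset \U$, and a number $\delta>0$. Suppose that every point $u$ near $m$ with $T(u) \cap B_\delta \ne \emptyset$ lies in $M$. Let $h \colon \U \to \R$ be convex, with $\partial h(m) \subset T(m)$. If a vector $w$ satisfies
\begin{equation} \label{regular}
h(u) - h(m) \ge \ip{w}{u-m} + o(|u-m|) \quad \mbox{as } u \to m \mbox{ in } M,
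\end{equation}
and $|w_0| + |w-w_0| \le \delta$ for some $w_0 \in \partial h(m)$, then $w \in T(m)$.
\end{lem}

\pf
For $\lambda>0$, take $(u_\lambda,w_\lambda) \in \gph T$ with $u_\lambda + \lambda w_\lambda = m + \lambda w$. Put $d_\lambda = w - w_\lambda$, so that $u_\lambda = m + \lambda d_\lambda$. Monotonicity gives
\begin{equation} \label{mono}
\ip{w_\lambda - p}{d_\lambda} \ge 0 \quad \mbox{for all } p \in \partial h(m).
\end{equation}
In particular, the vectors $w_\lambda - w_0$ and $d_\lambda$ have nonnegative inner product, so neither is longer than their sum $w-w_0$. Hence $|w_\lambda| \le \delta$ and $u_\lambda \to m$ as $\lambda \downarrow 0$, and so $u_\lambda \in M$ for small $\lambda$.

Maximizing over $p$ in (\ref{mono}) shows $\ip{w_\lambda}{d_\lambda} \ge h'(m;d_\lambda)$. By (\ref{regular}),
\[
|d_\lambda|^2 = \ip{w}{d_\lambda} - \ip{w_\lambda}{d_\lambda}
\le \frac{h(m+\lambda d_\lambda) - h(m)}{\lambda} - h'(m;d_\lambda) + o(1).
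\]
The difference quotients of a finite convex function converge to its directional derivative uniformly on bounded sets. Thus $d_\lambda \to 0$, and $w \in T(m)$ because the graph is closed.
\finpf

\section{Completing an operator to a subdifferential}
Asplund \cite{Asplund70} decomposed monotone operators by subtracting subdifferentials from them. We need an auxiliary result in the opposite direction: a small monotone operator can be enlarged to a small subdifferential. The first step below places the variational construction of Brenier's transport map \cite{Brenier,Gangbo} inside a fixed-point argument. The second passes from volumes to determinants, as in McCann \cite{McCann}.

We use Alexandrov's theorem in the following form \cite{VA,AA}. If a convex function $h$ is finite on an open set, then at almost every point $x$ of that set there is a positive semidefinite symmetric operator $H$, the {\em Alexandrov Hessian}, such that
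\begin{equation} \label{alexandrov}
\partial h(y) \subset \nabla h(x) + H(y-x) + o(|y-x|)B_1 \quad \mbox{as } y \to x.
\end{equation}

\begin{lem} \label{smooth}
Let $\Omega = B_R$, and let $F \colon \U \to \U$ be $C^{(1)}$-smooth and strongly monotone, with $F(\Omega) \subset B_1$. Then there is an $n$-Lipschitz convex function $h \colon \Omega \to \R$, with $h(0)=0$, whose Alexandrov Hessian $H$ at almost every point $x \in \Omega$ satisfies
\[
\ip{\nabla F(x)\xi}{\xi} \le 2\ip{H\xi}{\xi} \quad \mbox{for all } \xi \in \U.
\]
\end{lem}

\pf
{\em Step 1: a volume inequality.}
The $n$-Lipschitz convex functions on $\Omega$ that vanish at the origin form a compact convex subset $\mathcal H$ of $C(\Omega)$. We extend each $h \in \mathcal H$ by $+\infty$ outside $\Omega$. If $\alpha>0$ is the modulus of strong monotonicity of $F$, then
\[
R_h = (\partial h + F)^{-1} \colon \U \to \Omega
\]
is single-valued and $\alpha^{-1}$-Lipschitz. For $h,\tilde h \in \mathcal H$, adding the subgradient inequalities at the points $R_h(z)$ and $R_{\tilde h}(z)$ gives
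\[
\alpha |R_h(z) - R_{\tilde h}(z)|^2 \le 2\|h - \tilde h\|_\infty .
\]
For $k \in C(\Omega)$, write $k^*(p) = \max_{x \in \Omega} \{\ip{p}{x} - k(x)\}$, and define
\[
\Lambda(h,k) = \frac{1}{\vol B_{n+1}} \int_{B_{n+1}} k\big(R_h(z)\big)\,dz
+ \frac{1}{\vol B_n} \int_{B_n} k^*(p)\,dp.
\]
This function is jointly continuous, and convex in $k$. The mapping that sends $h$ to the set of minimizers of $\Lambda(h,\cdot)$ over $\mathcal H$ therefore has closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}, it has a fixed point $h$.

In fact $h$ minimizes $\Lambda(h,\cdot)$ over all of $C(\Omega)$. Indeed, for any $k \in C(\Omega)$, the function $\tilde k(x) = \max_{p \in B_n}\{\ip{p}{x} - k^*(p)\}$ is convex and $n$-Lipschitz, with $\tilde k \le k$ on $\Omega$ and $\tilde k^* \le k^*$ on $B_n$. Subtracting the constant $\tilde k(0)$ does not change $\Lambda(h,\tilde k)$.

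Take $\zeta \in C(\Omega)$. For almost every $p$, the maximum defining $h^*(p)$ is attained only at $\nabla h^*(p)$. For such $p$, the $\|\zeta\|_\infty$-Lipschitz function $t \mapsto (h+t\zeta)^*(p)$ has derivative $-\zeta(\nabla h^*(p))$ at $t=0$. Setting the derivative of $\Lambda(h,h+t\zeta)$ to zero, we find that $R_h$ and $\nabla h^*$ carry the uniform probability measures on $B_{n+1}$ and $B_n$, respectively, to the same measure on $\Omega$.

If $E$ is a closed ball in the interior of $\Omega$, then the set $R_h^{-1}(E) = (\partial h+F)(E)$ lies in $B_{n+1}$. Moreover $\nabla h^*(p) \in E$ implies $p \in \partial h(E)$. Since $(1+\frac1n)^n < 3$, we deduce
\begin{equation} \label{volume}
\vol R_h^{-1}(E) \le 3 \vol \partial h(E).
\end{equation}

\noindent{\em Step 2: differentiation.}
Fix an interior point $x$ satisfying (\ref{alexandrov}), put $G = \nabla F(x)$, and take $E = x+B_t$. As $t \downarrow 0$, property (\ref{alexandrov}) gives
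\[
\vol\partial h(E) \le \big(\det H + o(1)\big)\vol B_t.
\]
The operator $H+G$ has positive definite symmetric part, and hence positive determinant. Since $R_h$ is Lipschitz, (\ref{alexandrov}) shows that it is differentiable at $\nabla h(x)+F(x)$, with derivative $(H+G)^{-1}$. Consequently
\[
\vol R_h^{-1}(E) \ge \big(\det(H+G) - o(1)\big)\vol B_t.
\]
From (\ref{volume}) we obtain $0 < \det(H+G) \le 3\det H$.

Thus $H$ is positive definite, and $N = H^{-1/2}GH^{-1/2}$ satisfies $\det(I+N) \le 3$. Because $\ip{N\xi}{\xi} \ge 0$ for all $\xi$, every singular value of $I+N$ is at least one. None can then exceed three. Hence $\ip{N\xi}{\xi} \le 2|\xi|^2$ for all $\xi$, which is the required inequality.
\finpf

\begin{prop}[Completion] \label{completion}
If a maximal monotone operator $A \colon \U \tto \U$ has range in $B_\epsilon$, then there exist a $2n\epsilon$-Lipschitz convex function $h \colon \U \to \R$ and a maximal monotone operator $\Psi$, with domain $\U$, such that $A + \Psi = \partial h$.
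\end{prop}

\pf
We may assume $\epsilon=1$. By (M3), $A$ agrees almost everywhere with a measurable map $a \colon \U \to B_1$. Its mollifications $a_i$ are smooth, monotone, and bounded by one. Apply Lemma \ref{smooth} on the ball $B_i$ to the map
\[
F_i(u) = \frac{a_i(u) + i^{-2}u}{1+i^{-1}},
\]
and let $h_i$ be twice the resulting function. The second difference quotients of $h_i$ are nonnegative, so by Fatou's lemma its distributional second derivative in any direction $\xi$ dominates the pointwise one. Hence
\[
\partial_\xi \ip{\nabla h_i - F_i}{\xi} \ge 0
\]
as distributions on the interior of $B_i$. A subsequence of $(h_i)$ converges locally uniformly to a $2n$-Lipschitz convex function $h$, and $F_i \to a$ locally in $L^1$. Therefore $\partial_\xi\ip{\nabla h - a}{\xi} \ge 0$ on $\U$, for every $\xi$.

It follows that every mollification of $\nabla h - a$ is monotone. On the dense set $D$ where both $\partial h$ and $A$ are single-valued, these mollifications converge pointwise to $\nabla h - A$, by (M3). So $\nabla h - A$ is monotone on $D$. Let $\Psi$ be a maximal monotone extension. Its domain is $\U$, again by (M3).

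If $v \in A(u)+\Psi(u)$, then $\ip{\nabla h(y) - v}{y-u} \ge 0$ for all $y \in D$. Let $y \to u$ in $D$ with $(y-u)/|y-u|$ tending to a given unit vector $e$. Cluster points of $\nabla h(y)$ lie in $\partial h(u)$, so $\ip{v}{e} \le h'(u;e)$. Thus $A+\Psi \subset \partial h$, and equality follows from (M2).
\finpf

\section{The classification of active sets}
For a function $h$ and points $x,y$, we write
\[
\Delta h(x,y) = \frac{h(x)+h(y)}{2} - h\Big(\frac{x+y}{2}\Big).
\]
The following terminology is adapted from the theory of difference-of-convex mappings \cite{VZ}.

\begin{defn}
{\rm
A convex function $h \colon \U \to \R$ {\em controls} a set $M \subset \U$ {\em on} a set $S$ when
\[
d_M\Big(\frac{x+y}{2}\Big) \le \Delta h(x,y) \quad \mbox{for all } x,y \in M \cap S.
\]
}
\end{defn}

\begin{thm}[Classification] \label{main}
For a set $M \subset \U$ and a point $\bar u \in M$, the following properties are equivalent.
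\begin{enumerate}
\item[{\rm (i)}]
$M$ is active at $\bar u$ for some maximal monotone operator and some value.
\item[{\rm (ii)}]
There is a Lipschitz convex function $f \colon \U \to \R$, minimized at $\bar u$, such that $M$ is active for $\partial f$ at $\bar u$ for $0$.
\item[{\rm (iii)}]
$M$ is closed around $\bar u$, and is controlled on a neighborhood of $\bar u$ by a convex function that is differentiable at $\bar u$.
\end{enumerate}
\end{thm}

The heart of the proof is the following quantitative statement. Its use of monotonicity to establish convexity is in the spirit of Rockafellar's variational convexity \cite{R19}.

\begin{prop} \label{core}
Let $\Phi$ be maximal monotone, with $0 \in \Phi(0)$, and suppose that property {\rm (\ref{gap})} holds for some $r>0$ and $\epsilon \le \frac{1}{4n}$. Then a $4n\epsilon$-Lipschitz convex function controls $M$ on $B_{r/5}$.
\end{prop}

\pf
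Replacing $M$ by the compact set $M \cap B_r$ only increases $d_M$, so we do so.

We first isolate the small values of $\Phi$. With $N_{B_\epsilon}$ denoting the normal cone mapping, the operator
\[
A = \big(\Phi^{-1} + N_{B_\epsilon}\big)^{-1}
\]
is maximal monotone by (M2), and has range in $B_\epsilon$. We claim that $A(m) \subset \Phi(m)$ for all $m \in M$. If $a \in A(m)$, then $m = u+ta$, where $a \in \Phi(u)$, $t \ge 0$, and $t=0$ unless $|a|=\epsilon$. Choose $v \in \Phi(m)$ with $|v|<\epsilon$. Monotonicity gives $t\ip{v-a}{a} \ge 0$, which forces $t=0$ and proves the claim.

Proposition \ref{completion} gives $A+\Psi = \partial h$, where $h$ has Lipschitz constant $2n\epsilon \le \frac12$. The range of $\Psi$ then lies in $B_1$. The operator $T = \Phi+\Psi$ is maximal monotone, and by the claim and (\ref{gap}) it has two properties:
\begin{equation} \label{T}
\partial h(m) \subset T(m) \mbox{ for } m \in M,
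\qquad
T(u) \cap B_2 = \emptyset \mbox{ for } u \in B_r \setminus M.
\end{equation}

Now define a $1$-Lipschitz function by
\[
f(x) = \min_{m \in M} \big\{ h(m) + |x-m| \big\}.
\]
Since $h$ is $\frac12$-Lipschitz, we have $f \ge h + \frac12 d_M$, and $f=h$ on $M$. Comparison with the point $0 \in M$ shows that any minimizer $m$ satisfies $|m| \le 4|x|$.

Suppose that $|x|<r/4$ and that $f$ is differentiable at $x$, with gradient $w$. We claim that
\begin{equation} \label{ray}
x = m+tw, \quad \mbox{where } w \in T(m),~ t \ge 0, \mbox{ and } t=0 \mbox{ unless } |w|=1.
\end{equation}
If $x \in M$, then $h$ touches $f$ from below at $x$. Hence $\partial h(x) = \{w\}$, and by (\ref{T}) we can take $m=x$ and $t=0$. If $x \notin M$, let $m$ be a minimizer, so $|m|<r$. The function $h(m)+|\cdot - m|$ touches $f$ from above at $x$, whence $w = (x-m)/|x-m|$. For $u \in M$, minimality gives
\[
h(u)-h(m) \ge |x-m| - |x-u| = \ip{w}{u-m} + o(|u-m|).
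\]
Every $w_0 \in \partial h(m)$ satisfies $|w_0|+|w-w_0| \le 2$. By (\ref{T}), Lemma \ref{valley} applies with $\delta=2$, and so $w \in T(m)$. This proves (\ref{ray}).

For two such points $x$ and $x'$, we deduce
\[
\ip{w-w'}{x-x'} = \ip{w-w'}{m-m'} + t\ip{w-w'}{w} + t'\ip{w'-w}{w'}.
\]
Each term on the right is nonnegative, since $T$ is monotone and $w,w' \in B_1$. Thus $\nabla f$ is monotone on a full-measure subset of the open ball of radius $r/4$. By mollification, $f$ is convex on that ball.

Finally, if $z$ is the midpoint of two points $x,y \in M \cap B_{r/5}$, then
\[
h(z) + \tfrac12 d_M(z) \le f(z) \le \frac{f(x)+f(y)}{2} = \frac{h(x)+h(y)}{2}.
\]
Hence $2h$ controls $M$ on $B_{r/5}$.
\finpf

\noindent{\bf Proof of Theorem \ref{main}\ \ }
We assume $\bar u=0$. The implication (ii) $\Rightarrow$ (i) is clear.

\smallskip\noindent
(i) $\Rightarrow$ (iii). Local closedness follows from (\ref{gap}). Put $\epsilon_j = 6^{-j}$ for $j=1,2,\ldots$. By Proposition \ref{core}, there are radii $r_j \in (0,1]$, decreasing to zero, and $\epsilon_j$-Lipschitz convex functions $h_j$, with $h_j(0)=0$, that control $M$ on $B_{r_j}$. We glue these together. The convex functions
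\[
g_j(z) = h_j(z) + \epsilon_j\big(2|z| - \tfrac18 r_{j+1}^2\big)
\]
satisfy
\begin{equation} \label{cones}
\epsilon_j\big(|z| - \tfrac18 r_{j+1}^2\big) \le g_j(z) \le \epsilon_j\big(3|z| - \tfrac18 r_{j+1}^2\big).
\end{equation}
They tend pointwise to zero, so $g = \sup_j g_j$ is finite, convex and nonnegative. For any fixed $j$, the functions $g_1,\ldots,g_{j}$ are negative near the origin, and there $g(z) \le 3\epsilon_{j+1}|z|$. Hence $g$ is differentiable at the origin.

We show that $h = g + |\cdot|^2$ controls $M$ on $B_{r_1}$. Let $z$ be the midpoint of $x,y \in M \cap B_{r_1}$. We can assume $z \ne 0$, since $0 \in M$. Then $g(z)>0$ by (\ref{cones}), so $g(z) = g_j(z)$ for some index $j$, and
\[
\Delta h(x,y) \ge \Delta h_j(x,y) + \tfrac14|x-y|^2 .
\]
If $x$ and $y$ both lie in $B_{r_j}$, the first term is at least $d_M(z)$. Otherwise $j \ge 2$, and
\[
\epsilon_{j-1}\big(|z| - \tfrac18 r_j^2\big) \le g_{j-1}(z) \le g_j(z) \le \tfrac12\epsilon_{j-1}|z|,
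\]
so $|z| \le \frac14 r_j^2$. One of $x$ and $y$ has norm exceeding $r_j$, whence $\frac12|x-y| \ge r_j - |z| \ge \frac12 r_j$. The second term is then at least $\frac14 r_j^2 \ge |z| \ge d_M(z)$.

\smallskip\noindent
(iii) $\Rightarrow$ (ii). Subtracting a linear function from the controlling function $h$, we can assume $\nabla h(0)=0$. Choose $r>0$ so that $M \cap B_r$ is closed, and so that on $B_r$ the function $h$ is $\frac14$-Lipschitz and controls $M$. Define
\[
f(x) = \min_{m \in M \cap B_r} \big\{ 2h(m) + |x-m| \big\}.
\]
As before, $f$ is $1$-Lipschitz, minimizers satisfy $|m| \le 4|x|$, and on $B_r$ we have $f \ge 2h$, with equality on $M$.

Take $x_1,x_2 \in B_{r/8}$, with midpoint $x$, and corresponding minimizers $m_1,m_2$, with midpoint $z \in B_{r/2}$. Since $0 \in M$, the distance $d_M(z)$ is attained at some point $m \in M \cap B_r$. Then
\begin{align*}
f(x) &\le 2h(m) + |x-m| ~\le~ 2h(z) + |x-z| + \tfrac32 d_M(z) \\
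&\le h(m_1)+h(m_2) + |x-z| ~\le~ \frac{f(x_1)+f(x_2)}{2}.
\end{align*}
Thus $f$ is convex on $B_{r/8}$. We redefine it outside this ball to obtain a Lipschitz convex function on $\U$.

Consider a point $x$ in the interior of $B_{r/8}$. If $x \in M$, then $\partial f(x)$ contains $2\partial h(x)$, which shrinks to $\{0\}$ as $x \to 0$. In particular $0 \in \partial f(0)$. If $x \notin M$, then $f$ decreases at unit rate as we move from $x$ towards a minimizer $m$, so every subgradient at $x$ has norm at least one. Hence $M$ is active.
\finpf

\noindent
{\bf Note.} Adding a continuous single-valued map to $\Phi$, and shifting $\bar v$ accordingly, does not affect property (\ref{active}). The same class of sets therefore arises from weakly convex functions, and from variational inequalities defined by arbitrary continuous maps on closed convex sets.
\bigskip

For Lipschitz surfaces, the classification takes a familiar form.

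\begin{cor}[Active surfaces] \label{surface}
Let $\X$ and $\Y$ be Euclidean spaces, and let $g \colon \X \to \Y$ be $1$-Lipschitz near $0$, with $g(0)=0$. The graph of $g$ is active at the origin for some maximal monotone operator if and only if there is a real function $\kappa$, differentiable at $0$, such that the functions $\kappa + \ip{a}{g(\cdot)}$, for $|a| \le 1$, are all convex on some ball centered at $0$. In that case each component of $g$ is a difference of convex functions near $0$.
\end{cor}

\pf
Let $M$ be the graph. For small $x_1,x_2$, the midpoint $z$ of the points $m_i = (x_i,g(x_i))$ satisfies
\[
\tfrac12|\Delta g(x_1,x_2)| \le d_M(z) \le |\Delta g(x_1,x_2)|.
\]
For continuous $\kappa$, the stated convexity amounts to $|\Delta g| \le \Delta\kappa$. Given such a function, extend it from a small ball to a finite convex function on $\X$. Then $h(x,y) = \kappa(x)$ controls $M$ near the origin, and Theorem \ref{main} applies.

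Conversely, if $M$ is active, take a controlling function $h$ with $\nabla h(0)=0$. It is $\frac14$-Lipschitz near the origin. The function $\kappa(x) = 4h(x,g(x))$ is differentiable at $0$, and
\[
\Delta\kappa(x_1,x_2) \ge 4\Delta h(m_1,m_2) - |\Delta g(x_1,x_2)| \ge |\Delta g(x_1,x_2)|,
\]
as required.
\finpf

\section{Constant rank without smoothness}
On a smooth graph, a constant-rank projection has fibers of constant dimension. For a maximal monotone operator the fibers are convex sets, so this last condition makes sense whether or not the graph is smooth. It turns out to suffice for identification. Below, $N_M(u)$ is the normal space to a manifold $M$ when $u \in M$, and is empty otherwise.

\begin{thm}[Constant dimension] \label{rank}
For a maximal monotone operator $\Phi$ and a point $(\bar u,\bar v) \in \gph\Phi$, the following properties are equivalent.
\begin{enumerate}
\item[{\rm (i)}]
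The dimension of $\Phi(u)$ is the same for all $(u,v) \in \gph\Phi$ near $(\bar u,\bar v)$.
\item[{\rm (ii)}]
There exist a $C^{(1)}$-smooth manifold $M$ around $\bar u$ and a continuous map $F \colon M \to \U$, with $F(\bar u) = \bar v$, such that
\[
\gph\Phi = \gph(F+N_M) \quad \mbox{around } (\bar u,\bar v).
\]
\end{enumerate}
In that case $M$ is active. Around $\bar u$, it is the graph of a map from its tangent space to its normal space whose components are differences of convex functions.
\end{thm}

The proof rests on the following lemma, which plays the role that the Straszewicz--Asplund theorem \cite{Asplund63} plays for convex sets.

\begin{lem} \label{open}
Let $\Phi$ be maximal monotone, with $0 \in \Phi(0)$. Let $E$ be the face of $\Phi(0)$ containing the origin in its relative interior, and let $P$ be the orthogonal projection onto $\X = E^\perp$. For every $\rho>0$, the set
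\[
P\big(\{u \in B_\rho : s(u) \le \rho\}\big)
\]
has nonempty interior in $\X$. If $E = \Phi(0)$, it is a neighborhood of the origin in $\X$.
\end{lem}

\pf
Put $J = (I+\Phi)^{-1}$ and $K = \X \cap B_\rho$, and note that $J^{-1}(0) = \Phi(0)$. For $p \in K$, the pair $(J(p),p-J(p))$ lies in $\gph\Phi$. Its components have nonnegative inner product and sum $p$, so both lie in $B_\rho$. It therefore suffices to consider the set $PJ(K)$.

The origin is an extreme point of $\Phi(0) \cap K$, because $E$ is a face and $E \cap \X = \{0\}$. It thus lies outside the convex hull of the compact set
\[
S = \{p \in \Phi(0) \cap K : |p| = \rho\}.
\]
By separation, there is a closed ball $D \subset \X$ of positive radius such that $\ip{d}{p}<0$ for all $d \in D$ and $p \in S$. If $E=\Phi(0)$, then $S$ is empty, and we center $D$ at the origin. We show that $tD \subset PJ(K)$ for small $t>0$.

Given $d \in D$ and $t>0$, Brouwer's theorem provides a point $p \in K$ equal to the nearest point in $K$ to $p+td-PJ(p)$. That is,
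\[
td = PJ(p) + \mu p, \quad \mbox{where } \mu \ge 0, \mbox{ and } \mu=0 \mbox{ unless } |p|=\rho.
\]
If our assertion fails, there are such solutions with $t_i \downarrow 0$, $d_i \to d \in D$, $p_i \to p$ and $|p_i| = \rho$. In the equation
\[
t_i\ip{d_i}{p_i} = \ip{J(p_i)}{p_i} + \mu_i\rho^2,
\]
both terms on the right are nonnegative. Hence $\ip{d}{p} \ge 0$ and $\mu_i \to 0$, and so $PJ(p)=0$. Thus $J(p)$ lies in the span of $E$. For all $q \in E$ we have
\[
0 \le \ip{J(p)-J(q)}{p-q} = -\ip{J(p)}{q},
\]
and since $0 \in \ri E$, this forces $J(p)=0$. But then $p \in S$, contradicting $\ip{d}{p} \ge 0$.
\finpf

\noindent{\bf Proof of Theorem \ref{rank}\ \ }
Assume $(\bar u,\bar v) = (0,0)$. Property (ii) implies (i), since the dimension of a convex set is determined around any of its points. It also implies that $M$ is active, and then the final assertion follows from Corollary \ref{surface}.

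Suppose that (i) holds. Choose $k$ and $r>0$ so that $\dim\Phi(u)=k$ for all pairs $(u,v) \in \gph\Phi$ with $|u|<r$ and $|v|<r$.

We first claim that every such pair satisfies $v \in \ri\Phi(u)$. Otherwise $v$ lies in the relative interior of a face of dimension less than $k$. Apply Lemma \ref{open}, translated to $(u,v)$, with small $\rho$. It shows that a linear image of the set $\{u' : \dim\Phi(u')=k\}$ has interior in a space of dimension greater than $n-k$, which contradicts (M4).

Now define
\[
M = \{u : |u|<r,~ s(u) < r/2\}.
\]
For $u \in M$, the claim shows that the closed set $\Phi(u)$ agrees with $\aff\Phi(u)$ on the open ball of radius $r$. Let $F(u)$ be the shortest vector in $\Phi(u)$, and let $W(u)$ be the $k$-dimensional subspace parallel to $\aff\Phi(u)$. Then
\begin{equation} \label{disc}
F(u) \perp W(u) \qquad \mbox{and} \qquad F(u) + \big(W(u) \cap B_{r/2}\big) \subset \Phi(u).
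\end{equation}
These two properties determine the vector $F(u)$ and the $k$-dimensional subspace $W(u)$, and they pass to limits because the graph is closed. By compactness, $F$ and $W$ are continuous on $M$. Around the origin, $\gph\Phi$ agrees with the graph of $F+W$ over $M$. It remains to prove that $M$ is a manifold with normal spaces $W(u)$.

Let $Q_u$ be the orthogonal projection onto $W(u)$. For $u,u' \in M$, monotonicity and (\ref{disc}) give $\ip{F(u')-F(u)-w}{u'-u} \ge 0$ for all $w \in W(u) \cap B_{r/2}$. Hence
\begin{equation} \label{chord}
\frac r2 \, |Q_u(u'-u)| \le |F(u')-F(u)| \, |u'-u|.
\end{equation}
Put $\Y = W(0)$ and $\X = \Y^\perp$. By (\ref{chord}) and continuity, for small $\rho$ the set $M \cap B_\rho$ is the graph of a $1$-Lipschitz map $g$ from a subset of $\X$ into $\Y$. That subset is a neighborhood of the origin, by the last part of Lemma \ref{open}. For $u=(x,g(x))$ near the origin, $W(u)^\perp$ is the graph of a linear map from $\X$ to $\Y$, depending continuously on $u$. Letting $u' \to u$ in (\ref{chord}) shows that this map is the derivative of $g$ at $x$. So $g$ is $C^{(1)}$-smooth near $0$, and $N_M(u) = W(u)$.
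\finpf

The manifold need not be $C^{(2)}$-smooth. For any $C^{(1)}$-smooth convex functions $g_1$ and $g_2$, the subdifferential of $\max\{g_1(x),y+g_2(x)\}$ satisfies property (i) at the midpoints of its one-dimensional values, and the active manifold is the graph of $g_1-g_2$. When the graph of the operator is smooth, however, the manifold gains a full derivative.

\begin{cor}[Partly smooth operators] \label{ps}
If a maximal monotone operator $\Phi$ is partly smooth at $\bar u$ for $\bar v$ in the $C^{(1)}$ sense of {\rm \cite{LL}}, then property {\rm (ii)} of Theorem \ref{rank} holds with a $C^{(2)}$-smooth manifold $M$ and a $C^{(1)}$-smooth map $F$.
\end{cor}

\pf
By \cite[Theorem 4.1]{LL}, around $(\bar u,\bar v)$ the graph is the image of a $C^{(1)}$-smooth embedding $(w,z) \mapsto (H(w),G(w,z))$, defined near $(0,0)$, where $H$ is an embedding onto the active manifold. The values of $\Phi$ thus have locally constant dimension $k$, the dimension of the variable $z$, and Theorem \ref{rank} applies. We can replace $F$ by the smooth map $H(w) \mapsto G(w,0)$, since the two differ by normal vectors.

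Choose small vectors $z_1,\ldots,z_k$ for which the vectors $G(0,z_i)-G(0,0)$ are linearly independent. For small $w$, the vectors $G(w,z_i)-G(w,0)$ form a basis of $N_M(H(w))$, depending smoothly on $w$. The derivative of the map $g$ representing $M$ is therefore $C^{(1)}$-smooth.
\finpf

\section{Identifiability for saddlepoint problems}
Suppose now that $\U = \X \times \Y$. For a closed proper convex-concave function $L$, the {\em saddlepoint operator}
\[
\Phi(x,y) = \partial_x L(x,y) \times \partial_y(-L)(x,y)
\]
is maximal monotone \cite{R70}. In the primal-dual model of \cite{CP,LL}, each nonsmooth term involves only one of the variables, so the active manifold is a product by construction. The next result shows that no other possibility exists.

\begin{thm}[Product structure] \label{product}
Let $\Phi$ be a maximal monotone operator on $\X \times \Y$, each of whose values is the product of a subset of $\X$ and a subset of $\Y$. If $M$ is active for $\Phi$ at $(\bar x,\bar y)$, then
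\[
M = M_1 \times M_2 \quad \mbox{around } (\bar x,\bar y),
\]
where $M_1 \subset \X$ and $M_2 \subset \Y$ have the properties of Theorem \ref{main} at $\bar x$ and $\bar y$ respectively. Conversely, every such product is active for a saddlepoint operator.
\end{thm}

\pf
For the converse, take $L(x,y) = f_1(x)-f_2(y)$, with $f_1$ and $f_2$ given by Theorem \ref{main}. For the direct assertion, we normalize as usual, and assume (\ref{gap}) with $\epsilon = \frac18$.

\smallskip\noindent
{\em Step 1: splitting normals.} Consider a point $m=(x,y) \in M$ with $|m|<r$, and a vector $\nu = (\nu_1,\nu_2)$ such that $\ip{\nu}{u-m} \le o(|u-m|)$ as $u \to m$ in $M$. We claim
\begin{equation} \label{split}
\ip{\nu_2}{y'-y} \le \tfrac14 |\nu_2|\,|m'-m| \quad \mbox{for all } m'=(x',y') \in M \cap B_r.
\end{equation}
We can assume $\nu_2 \ne 0$, and rescale so that $|\nu| \le 1$ and $|\nu_2| = 1/N$ for some integer $N$. For any $v \in \Phi(m) \cap B_2$, Lemma \ref{valley}, with $h = \ip{v}{\cdot}$ and $\delta=3$, shows $v+\nu \in \Phi(m)$. Since $\Phi(m)$ is a product, it also contains $v+(0,\nu_2)$.

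Start from $v \in \Phi(m)$ with $|v|<\frac18$, and repeat this step $N$ times. We obtain $v+(0,e) \in \Phi(m)$, where $e = \nu_2/|\nu_2|$. Choose $v' \in \Phi(m')$ with $|v'|<\frac18$. Monotonicity gives $\ip{e}{y'-y} \le \ip{v'-v}{m'-m}$, and (\ref{split}) follows.

\smallskip\noindent
{\em Step 2: completing rectangles.} Take two points of $M \cap B_{r/10}$. Let $a$ be the first component of one, and $b$ the second component of the other. We show $(a,b) \in M$. Let $\alpha$ and $\beta$ be the distances from $(a,b)$ to the sets $M \cap (\X \times \{b\})$ and $M \cap (\{a\} \times \Y)$ respectively. The numbers $\alpha$, $\beta$ and $|(a,b)|$ are all at most $r/5$, so both distances are attained. Say $\alpha$ is attained at $m'=(a',b)$.

For $i=1,2,\ldots$, let $m_i = (x_i,y_i)$ minimize $i|x-a|^2 + |y-b|^2$ over $M \cap B_r$. The minimum value is at most $\beta^2$. Hence $|m_i|<r$ and $x_i \to a$, and every cluster point of $(m_i)$ attains the distance $\beta$. Thus $|y_i-b| \to \beta$. By first-order optimality, Step 1 applies at $m_i$ with $\nu = (i(a-x_i),b-y_i)$, giving
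\[
|b-y_i| \le \tfrac14|m'-m_i|.
\]
In the limit, $\beta \le \frac14(\alpha+\beta)$. By symmetry $\alpha \le \frac14(\alpha+\beta)$, and so $\alpha=\beta=0$.

Since $(0,0) \in M$, it follows that $M$ agrees around the origin with the product of the sets $M_1 = \{x : (x,0) \in M\}$ and $M_2 = \{y : (0,y) \in M\}$. If $h$ controls $M$ as in Theorem \ref{main}, then $h(\cdot,0)$ and $h(0,\cdot)$ control $M_1$ and $M_2$ near the origin.
\finpf

Thus, whenever a saddlepoint has an active set, every convergent primal-dual method with vanishing residuals identifies one set for each variable, and no relation between the two. If the sequences $(x_k,y_k)$ and $(x'_k,y'_k)$ both converge to that saddlepoint with vanishing residuals, then so does $(x_k,y'_k)$. The classical interchangeability of saddlepoints extends in this way to their approximations. Since the proof uses only the product form of the values, it applies equally to games with any number of players whose operator is maximal monotone.

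\section{Example: an operator with no convex counterpart} \label{example}
Call a sequence $u_k \to 0$ {\em stationary} for $\Phi$ if $s(u_k) \to 0$. When an active set exists, Theorem \ref{main} says that $\Phi$ has the same stationary sequences as some convex subdifferential. We conclude by showing that this fails for a general maximal monotone operator on $\R^3$.

For $k=1,2,\ldots$, put $z_k = 2^{-k}$ and $r_k = z_k^2/1000$, and consider the boxes
\[
Q_k = \{(x,y,z) : |x| \le 2r_k,~ 0 \le y \le r_k,~ |z-z_k| \le r_k\}.
\]
Form a subset of $\R^3 \times \R^3$ from the pair $(0,0)$ together with all the pairs
\begin{align*}
&\big((x,y,z),\,(y/r_k,-x/r_k,z)\big) && \mbox{for } (x,y,z) \in Q_k, \\
&\big((x',0,z_k),\,(0,0,z_k)\big) && \mbox{for } -2r_k \le x' \le 0.
\end{align*}
This set is monotone. For pairs with the same index $k$, the only nontrivial inner product is $-x'y/r_k + (z-z_k)^2$, which is nonnegative. When we compare index $k$ with a larger index, or with the origin, the third coordinates contribute at least $z_k^2/16 > 60r_k$, and the others at least $-20r_k$. Let $\Phi$ be any maximal monotone extension. On the interior of $Q_k$, monotonicity forces $\Phi$ to coincide with the continuous map displayed above.

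Suppose that a closed proper convex function $f$ has the same stationary sequences as $\Phi$, and write $\sigma(u) = \dist(0,\partial f(u))$. The sequences $a_k = (-2r_k,0,z_k)$ and $b_k = (0,0,z_k)$ are stationary. Hence there are numbers $t_k > 0$, tending to zero, such that $\sigma(a_k)$ and $\sigma(b_k)$ are at most $t_k^2$ for all large $k$. The sequence $c_k = (0,t_kr_k,z_k)$ is stationary too. The subgradient inequality gives
\[
f(a_k) \le f(b_k) + 2t_k^2r_k \qquad \mbox{and} \qquad f(c_k) \le f(b_k) + \sigma(c_k)t_kr_k.
\]
By convexity, the point
\[
w_k = \tfrac12(a_k+c_k) = (-r_k,\tfrac12 t_kr_k,z_k)
\]
satisfies $f(w_k) \le f(b_k) + o(t_kr_k)$.

The convex function $f + t_k^2|\cdot - b_k|$ is minimized at $b_k$, and its value at $w_k$ exceeds the minimum by $o(t_kr_k)$. Ekeland's variational principle therefore yields points $u_k$, within distance $\frac14 t_kr_k$ of $w_k$, such that $\sigma(u_k) \to 0$. For large $k$, the point $u_k$ lies in the interior of $Q_k$ and has first coordinate at most $-\frac12 r_k$, so $s(u_k) \ge \frac12$. The sequence $(u_k)$ is thus stationary for $\partial f$ but not for $\Phi$, a contradiction.

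In particular, $\Phi$ has no active set at the origin for the value zero. The existence of an active set, the only hypothesis in our reduction from monotone operators to convex functions, therefore cannot be dropped.

\end{document}
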